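# Learning reversible dependency languages in linear time when entropy and valence are bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Besombes and Marion identify reversible lexical dependency grammars from positive dependency trees in time $O(n^2)$, where $n$ is the size of the sample. We maintain exactly the same hypothesis, incrementally, in total time
$$O\Big(nE\,\log\big(2+\min(r,\tfrac{\log n}{E})\big)\Big).$$
Here $E-1$ is the entropy of the word frequencies in the sample, and $r$ is the largest number of dependents of a node. The time is thus linear for every fixed target grammar. It is $O(n\log\log n)$ for a fixed lexicon with $r$ unbounded, and $O(n\log n)$ in all cases. These bounds hold on a random access machine, in the worst case with memory $O(n^{1+\varepsilon})$, or in expectation with memory $O(n)$. For $r=2$ and $\sigma\ge2$ words, the time is $O(n\log\sigma)$. We show that time $o(n\log\sigma)$ for growing $\sigma$ would improve on the classical bound for congruence closure.

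## 1. The cost of identification

A listener hears sentences, recovers their dependency structures, and revises her grammar after each of them. She succeeds, in the sense of Gold (Gold, 1967), if the revisions eventually stop on a grammar for the speaker's language. Besombes and Marion (Besombes and Marion, 2002) give a learner $\phi$ which succeeds on reversible lexical dependency grammars. It starts with one non-terminal per node of the sample, and merges non-terminals until the grammar is reversible. Their time bound is quadratic.

We ask whether revising the grammar can be as cheap as hearing the sentences. The merging is a form of congruence closure, so the natural benchmark is the $O(n\log n)$ bound of Downey, Sethi and Tarjan (Downey *et al.*, 1980). For each fixed target grammar, we remove the logarithm. The algorithm is told nothing about the target, and its hypothesis after each example is that of $\phi$.

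There are three steps. First, productions of any length are cut into small records. Second, merges are done in rounds, which makes a union-find structure unnecessary. Third, we bound the work of the rounds by an entropy. The reason behind this bound is that a class is expensive to merge only if it occurs in many different surroundings. Most of those surroundings then have long descriptions, and the sample has paid for them.

The main result is Theorem 5. Sections 5 and 6 prove it, and Section 7 discusses the dependence on the lexicon.

## 2. Lexical dependency grammar

Let $\Sigma$ be a set of words. A *dependency tree* consists of a head word $a$, a sequence of $p$ left dependents and a sequence of $q$ right dependents, the dependents being dependency trees. We call $f=(a,p,q)$ its *frame* and $k=p+q$ its *valence*. We write
$$t=f(t_1,\dots,t_k)\qquad\text{or}\qquad t=[\,t_1\dots t_p\ a\ t_{p+1}\dots t_k\,].$$
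The *row* of $t$ is the tuple $(t_0,t_1,\dots,t_k)$, where $t_0=t$.

A *lexical dependency grammar* (LDG) $\Gamma$ has a start symbol $S$ and finitely many productions $X_0\to f(X_1,\dots,X_k)$, where the $X_i$ are non-terminals. The set of trees derived from $S$ is $\mathcal D(\Gamma)$.

**Example 1.** The grammar
$$S\to[Y\ \mathit{cat}],\quad Y\to[Z\ \mathit{black}],\quad Z\to[\mathit{very}],\quad Z\to[Z\ \mathit{very}]$$
generates the trees of *very black cat*, *very very black cat*, and so on.

A *sample* $H$ is a finite sequence of trees, and $\mathrm{Sub}(H)$ is the set of their distinct subtrees. Let $n\ge2$ be the total number of nodes of $H$, let $r$ be the largest valence of a node, and let $\sigma$ be the number of distinct words. If the word $a$ occurs $n_a>0$ times, put
$$E=1+\sum_a\frac{n_a}{n}\log\frac{n}{n_a}.$$
Logarithms are binary. We have $1\le E\le1+\log\sigma\le1+\log n$.

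## 3. Reversible LDG

An LDG is *reversible* if two productions with the same frame are equal whenever their tuples $(X_0,\dots,X_k)$ differ in at most one place. Place $0$, the left places and the right places give the conditions R1, R2 and R3 of (Besombes and Marion, 2002).

**Example 2.** Take $X_1\to[a]$ and all productions $X_{i+j}\to[X_i\ a\ X_j]$, with indices modulo $N$. This grammar is reversible and uses one word. Yet each non-terminal occurs in at least $N$ productions. So, unlike for reversible string automata, a fixed alphabet does not bound the cost of renaming a non-terminal.

The hypothesis $\phi(H)$ is defined as follows. Give the symbol $S$ to all roots of $H$ and a new non-terminal to every other node. Write one production per node. Then, as long as two productions with the same frame differ in exactly one place, merge the two non-terminals in that place.

Call an equivalence on $\mathrm{Sub}(H)$ *closed* if it obeys the following rule.

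> If $s$ and $t$ have the same frame, and their rows are equivalent outside at most one place, then their rows are equivalent in every place.

Intersections of closed equivalences are closed. Let $\approx_H$ be the least closed equivalence which puts all the examples in one class.

**Lemma 3.** *Up to renaming, the non-terminals of $\phi(H)$ are the classes of $\approx_H$, and its productions are the rows of the trees of $\mathrm{Sub}(H)$, with their frames, taken modulo $\approx_H$.*

*Proof.* Call a partition of the initial non-terminals good if the quotient grammar is reversible. By induction, each merge made by $\phi$ stays inside a class of every good partition. The last partition is good, so it is the finest good one. By R1 and induction on size, a good partition puts together any two nodes that carry the same subtree. Hence good partitions correspond exactly to closed equivalences with all the examples in one class. ∎

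The next lemma is the identification part of the theorem of Besombes and Marion. We include the standard argument, in the manner of (Angluin, 1982; Sakakibara, 1992).

**Lemma 4.** *Let $\Gamma$ be a reversible LDG with non-empty language. There is a finite set $H_0\subseteq\mathcal D(\Gamma)$ such that $\mathcal D(\phi(H))=\mathcal D(\Gamma)$ whenever $H_0\subseteq H\subseteq\mathcal D(\Gamma)$.*

*Proof.* Remove the useless non-terminals. By R1, each $t\in\mathrm{Sub}(H)$ derives from exactly one non-terminal $X_t$. The relation $X_s=X_t$ is closed and joins all the examples, so it contains $\approx_H$. Sending the class of $t$ to $X_t$ therefore maps derivations of $\phi(H)$ to derivations of $\Gamma$.

For each $X$, choose a tree $\tau_X$ derived from $X$ and a context $C_X$ such that $S$ derives $C_X[X]$. Take $C_S$ empty. Let $H_0$ consist of the trees $C_X[\tau_X]$ and, for each production $X\to f(X_1,\dots,X_k)$, the tree $C_X[f(\tau_{X_1},\dots,\tau_{X_k})]$. Applying closedness down the context $C_X$ gives $\tau_X\approx_H f(\tau_{X_1},\dots,\tau_{X_k})$. So sending $X$ to the class of $\tau_X$ maps derivations of $\Gamma$ to derivations of $\phi(H)$. ∎

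The original definition of an LDG also allows terminals as dependents. The learner $\phi$ never writes such productions, and Lemma 4 needs them to be excluded. Indeed, they would give a grammar satisfying R1–R3 for the three trees $[[b]\,a]$, $[[c]\,a]$, $[[b]\,d]$, from which $\phi$ also infers $[[c]\,d]$. Our time bound holds for all samples, whatever their origin.

## 4. The learning algorithm

**The machine.** We use a random access machine with cells of $O(\log n)$ bits. Words are numbered in order of first appearance. We need a dictionary of $O(n)$ keys, each of $O(\log n)$ bits, with constant time operations.

Universal hashing provides it in expected time with memory $O(n)$. For a deterministic version, fix $\varepsilon>0$ and use a trie of depth $O(1/\varepsilon)$ whose nodes are arrays of size $O(n^\varepsilon)$. Arrays are initialized lazily and empty nodes are recycled, so the memory is $O(n^{1+\varepsilon})$. In both versions we rebuild the dictionary when $n$ doubles, at total cost $O(n)$.

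**Blocks.** Let $t=f(t_1,\dots,t_k)$. The interval $\{0,\dots,k\}$ is a *block*. A block $I$ of length $m\ge2$ splits into two blocks: $I_1$ consists of its first $\lceil m/2\rceil$ places, and $I_2$ of the others. The blocks form a binary tree of depth $D_t=\lceil\log(k+1)\rceil$.

**Items.** An *item* is a formal expression built from atoms with two binary symbols $\langle\,,\rangle_1$ and $\langle\,,\rangle_2$. The atoms are frames and dependency trees. A tree, as an atom, is not decomposed further. The items of $t$ are
$$
\begin{aligned}
\mathrm{in}_t(\{i\})&=t_i, & \mathrm{in}_t(I)&=\langle \mathrm{in}_t(I_1),\mathrm{in}_t(I_2)\rangle_1,\\
\mathrm{out}_t(\{0,\dots,k\})&=f, & \mathrm{out}_t(I_1)&=\langle \mathrm{out}_t(I),\mathrm{in}_t(I_2)\rangle_1,\\
&& \mathrm{out}_t(I_2)&=\langle \mathrm{out}_t(I),\mathrm{in}_t(I_1)\rangle_2.
\end{aligned}
$$
They have nesting depth at most $2D_t$. We write $\mathrm{out}_t(i)$ for $\mathrm{out}_t(\{i\})$. This item displays the frame, the place $i$, and all of the row except place $i$.

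**Records.** The tree $t$ has $4k+1$ *records*:

- a *pair record* $(x,y)_g\mapsto\langle x,y\rangle_g$ for each of the $3k$ compound items above;
- a *link record* $\mathrm{out}_t(i)\mapsto t_i$ for each place $i$.

The left side of a record is its *key* and the right side is its *value*. A pair record has three *slots*, which hold $x$, $y$ and the value. A link record has two slots. Records are formal objects, so a repeated subtree brings no new record. One record is *older* than another if the algorithm met it for the first time earlier.

**The state.** The algorithm maintains an equivalence $\sim$ on the items met so far. Each class has a *name*, and a frame gets a new name when it is first seen. Items are not kept. A record is stored with names in its slots and a time stamp, under its key in the dictionary. Two keys are *equivalent* if they coincide once items are replaced by names.

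The *degree* of a name is the number of slots of stored records which hold it. Each name has a counter for its degree, and doubly linked lists of its key slots and of its value slots. The algorithm is given in Figure 1.

```
Function Get(key)
  if key is absent then take a new name A and store  key ↦ A
  return the value stored under key

Function Read(t), where t = f(t1,...,tk)
  1. for i = 1 to k do Ai := Read(ti)
  2. compute the name B of out_t(0), bottom-up, with Get;  A0 := Get(B)
  3. compute the names of the other items of t, bottom-up, with Get
  4. for i = 1 to k do
       let B be the name of out_t(i)
       if the link key B is absent then store  B ↦ Ai
  return A0

Function Round(Π), where Π is a list of pairs of names
  1. find the connected components of the graph with edge list Π;
     in each, keep one name of largest degree and drop the others
  2. take out of the dictionary all records holding a dropped name;
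     in these records and in S, replace dropped names by kept names
  3. put these records back one at a time; when two records have the
     same key, delete the younger one and add the pair of their
     values to a new list Π'
  return Π'

Procedure Learn(w), called on each example w
  A := Read(w);  if w is the first example then S := A
  if A ≠ S then Π := [(A,S)] else Π := []
  while Π is not empty do Π := Round(Π)
```

Figure 1: The incremental learner.

**Theorem 5.** *Let $H$ be any sample. After each example, the algorithm of Figure 1 holds the hypothesis of $\phi$ on the examples read so far, and can print it on request in time linear in its size. The total time spent on $H$, printing excluded, is*
$$O\Big(nE\,\log\big(2+\min(r,\tfrac{\log n}{E})\big)\Big).$$
*This holds in the worst case with memory $O(n^{1+\varepsilon})$, for any fixed $\varepsilon>0$, and in expectation with memory $O(n)$. The algorithm identifies in the limit every non-empty language of a reversible LDG, as defined in Sections 2 and 3.*

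Since $E\le1+\log\sigma$ and $E\log(2+\frac{\log n}{E})=O(E+\log n)$, the bound has the following special cases.

| Assumption | Total time |
|---|---|
| $E$ and $r$ bounded, as for any fixed target grammar | $O(n)$ |
| $r$ bounded | $O(n(1+\log\sigma))$ |
| $E$ bounded, as for any fixed lexicon | $O(n\log\log n)$ |
| none | $O(n\log n)$ |

**Example 6.** Put $u=[\mathit{very}]$, $u'=[u\ \mathit{very}]$, $s=[u\ \mathit{black}]$ and $s'=[u'\ \mathit{black}]$. The examples are $w=[s\ \mathit{cat}]$ and $w'=[s'\ \mathit{cat}]$, with common frame $f$.

Round 1 merges $w$ and $w'$. The pair records of $\mathrm{out}_w(1)=\langle f,w\rangle_2$ and $\mathrm{out}_{w'}(1)=\langle f,w'\rangle_2$ then collide, and round 2 merges these items. Their link records collide in turn, and round 3 merges $s$ and $s'$. In the same way, round 5 merges $u$ and $u'$. No other trees are merged, and we obtain the grammar of Example 1.

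## 5. Correctness

In this section, $H$ is the sample up to and including the current example. The relation $\approx_H$ only grows with $H$. During `Read`, the list $\Pi$ is empty.

**Lemma 7.** *The following hold throughout `Read` and between rounds.*

- **I1** *In each class of records met with equivalent keys, exactly the oldest is stored.*
- **I2** *If two records met have equivalent keys, the names of their values are equal or connected in $\Pi$.*
- **I3** *If $x\sim y$, then $x$ and $y$ are trees with $x\approx_H y$, or they are the same frame, or they are compound items with the same subscript and with $\sim$-equivalent components.*

*Proof.* We first note a consequence of I3:

$(*)$ If $\mathrm{out}_s(i)\sim\mathrm{out}_t(j)$, then $s$ and $t$ have the same frame, $i=j$, and $s_l\sim t_l$ for all $l\ne i$.

To see this, follow the first components of both items down to the frames. The frames are equal. So are the subscripts on the way, which spell the paths to $i$ and $j$ in the tree of blocks. Decomposing the second components gives $s_l\sim t_l$.

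We now argue by induction on the run.

*Invariant I3.* The algorithm only joins two examples, or the values of two records with equivalent keys. This includes the case where `Get` puts a new item in an old class. For examples and for pair records, the joined items are related as I3 requires. For link records, this follows from $(*)$ and the closedness of $\approx_H$. The relation described in I3 is transitive, so I3 is preserved.

*Invariants I1 and I2 in a round.* Each new class of keys is a union of old classes. The oldest of their stored records survives, which gives I1. The values within an old class were connected in $\Pi$, so they now have one name. The values from the different old classes are connected in $\Pi'$. This gives I2.

*Invariants I1 and I2 in `Read`.* A call to `Get` preserves both. On a record met before, it returns the name of that record's value. On a new record, it assigns a class to the value, which is a new item. For step 4, there are two cases.

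Suppose that step 2 finds the link key $\mathrm{out}_t(0)$. By $(*)$, it comes from a tree $s$ already read, with the same frame and equivalent dependents. The tree $t$ gets the name of $s$. By I1 and I2, step 3 gives each item of $t$ the name of the corresponding item of $s$. Step 4 then finds each key already stored with the value $A_i$.

Otherwise, $t$ is new and alone in its class. By $(*)$, for $i\ge1$ the key $\mathrm{out}_t(i)$ is equivalent to the key of no other link record. So step 4 stores it without conflict. ∎

**Lemma 8.** *Suppose that, at some point after the current example has been read and outside a round, two trees $s,t\in\mathrm{Sub}(H)$ have the same frame and rows that are $\sim$-equivalent outside at most one place. Then all their corresponding items are equivalent after $4D_t+1$ more rounds, or when $\Pi$ is empty if that happens earlier.*

*Proof.* By I2, records with equivalent keys have equivalent values one round later. If $\Pi$ becomes empty, we may imagine further rounds which change nothing. Let $i$ be the exceptional place. After $2D_t$ rounds, the pair records give $\mathrm{out}_s(i)\sim\mathrm{out}_t(i)$. One round later, the link records give $s_i\sim t_i$. All corresponding atoms are now equivalent, and $2D_t$ more rounds suffice for all items. ∎

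**The hypothesis.** Every round which returns a non-empty list deletes a record, so `Learn` terminates. At that point the restriction of $\sim$ to $\mathrm{Sub}(H)$ is closed, by Lemma 8, and all the examples have the name $S$. By I3, this restriction is $\approx_H$.

By Lemma 3, Lemma 8, I1 and $(*)$, the productions of $\phi(H)$ correspond bijectively to the stored link records of place $0$. We keep these records in a doubly linked list. By I1–I3, the name of a compound item is the value of exactly one stored record. So the key of a link record can be unfolded into its frame and its $k$ non-terminals in time $O(k+1)$. This prints $\phi(H)$ in time linear in its size.

**Identification.** Suppose that the next example is in $\mathcal D(\phi(H))$. By induction on its derivation, `Read` finds every key and returns $S$. The state is then unchanged. With Lemma 4, this proves identification in the limit.

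## 6. Running time

We now fix the whole sample $H$. A tree of valence $k$ has $11k+2$ slots. So the records met during the run have $M\le13n$ slots in all.

The calls to `Read` cost $O(n)$. A round costs $O(|\Pi|)$, plus a constant times the sum of the degrees of the dropped names. Each pair in a list $\Pi$ comes from an example or from the deletion of a record, and a deleted record is never stored again. The total time is therefore $O(n+\Delta)$, where $\Delta$ is the sum, over all rounds, of the degrees of the dropped names.

### 6.1. An entropy bound for merging

For the analysis only, we colour the $M$ slots. The slots of one record get distinct colours. Each colour is declared *fixed* or *mobile*, and all the slots of a fixed colour must hold the same item. Let $\mu(c)\geq 1$ be the number of slots of colour $c$.

A slot of mobile colour is *redundant*, at a given time, if an older record, stored or not, has a slot of that colour holding an equivalent item. Let $Q$ count the pairs (round, slot) such that the slot is stored and redundant when the round starts.

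**Lemma 9.** *For every such colouring,*
$$\Delta=O\Big(Q+M+\sum_c\mu(c)\log\frac{M}{\mu(c)}\Big).$$

*Proof.* A colour is *present* in a class $A$ if some record met so far, stored or not, has a slot of that colour holding an item of $A$. Give $A$ one token for each mobile colour present, and $\mu(c)$ tokens for each fixed colour $c$ present. The number of tokens is the *load* $\lambda(A)$. The degree of $A$ is at most $\lambda(A)$ plus the number of its stored redundant slots.

Tokens are created only when a newly met slot brings a colour to a class. So at most $\mu(c)$ tokens of colour $c$ are ever created, and every load is at most $M$. When classes merge, duplicate mobile tokens are destroyed. A fixed colour is never present in two classes. The load of the class holding a given token never decreases.

Consider a component in a round. The algorithm keeps a name of largest degree. So the sum of the dropped degrees is at most what it would be if a class of largest load were kept. Add the other classes to that class one at a time. Each step adds a class $A$ to a class $B$ with $\lambda(B)\ge\lambda(A)$. Apart from the term $Q$, it suffices to pay $\lambda(A)$ for this step.

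If at least half of the tokens of $A$ are duplicates of tokens of $B$, destroy them and charge $2$ to each. These charges total at most $2M$.

Otherwise, $\lambda(A\cup B)\ge\frac32\lambda(A)$. Since $\sum_c\mu(c)=M$, fewer than $\lambda(A)/2$ colours satisfy $\mu(c)>2M/\lambda(A)$. We may therefore pay by charging $2$ to every fixed token of $A$, and to every mobile token of $A$ whose colour satisfies $\mu(c)\le2M/\lambda(A)$.

A fixed token of colour $c$ is charged in this way only at loads between $\mu(c)$ and $M$. A mobile token is charged only at loads between $1$ and $2M/\mu(c)$. From one such charge to the next, the load grows by a factor of at least $3/2$. So each token of colour $c$ is charged $O(1+\log(M/\mu(c)))$ times. Summing over the tokens gives the bound. ∎

### 6.2. The colours

Give each word $a$ of $H$ the weight $\omega(a)=1+\log(n/n_a)$, and give weight $1$ to a new symbol $\square$. The *weight* $\|F\|$ of a tree or forest $F$ is the sum of the weights of its nodes. The examples have total weight $nE$, and
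$$2^{-\omega(\square)}+\sum_a2^{-\omega(a)}=1.\tag{1}$$

If $t$ has dependents, let $t_h$ be the leftmost one of largest weight. We call it *heavy*. Let $t^\circ$ be $t$ with this dependent replaced by the leaf $\square$. If $t$ is a leaf, put $h=0$ and $t^\circ=t$. A block $J$ is *light* if it contains neither $0$ nor $h$. For such a block, $t_J$ is the forest $(t_i)_{i\in J}$.

Each record is first met as one of the $4k+1$ records of some tree $t$. We call $t$ its *owner*, and its index among those $4k+1$ records its *role*.

The *side slot* of a pair record is its second argument, and that of a link record is its value. By construction, the side slot holds $\mathrm{in}_t(J)$ for a block $J$ determined by the role. The record is *ordinary* if $J$ is light, and *special* otherwise. Each block serves in this way for at most three records, and at most $2(D_t+1)$ blocks are not light. So $t$ owns at most $6(D_t+1)$ special records.

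We use two disjoint sets of colours.

- A slot of an ordinary record gets the colour ($t_J$, kind, slot number). The kind is link, pair with subscript 1, or pair with subscript 2. This colour is fixed for the side slot, and mobile for the other slots.
- A slot of a special record gets the colour ($t^\circ$, role, slot number). This colour is mobile if the definition of the item in the slot involves place $0$ or place $h$ of the row. It is fixed otherwise.

The forest $t_J$ determines $\mathrm{in}_t(J)$. The tree $t^\circ$ determines the frame, the place $h$, and all $t_i$ with $i\ne0,h$. So a fixed colour determines its item, as required.

**Lemma 10.** *For this colouring, $Q=O(n)$.*

*Proof.* Suppose that two records have slots of the same mobile colour which hold equivalent items.

If the records are ordinary, their keys are equivalent. For link records, the slot is the key. For pair records, the second arguments are identical, and the first arguments are equivalent, directly or by I3. By I1, the younger record is not stored.

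If the records are special, their owners $s$ and $t$ satisfy $s^\circ=t^\circ$, and their roles are the same. By I3, we have $s_0\sim t_0$ or $s_h\sim t_h$. In all places other than $0$ and $h$, the rows are identical. So Lemma 8 applies, and by I1 the younger record is stored at the start of at most $4D_t+1$ more rounds.

Hence a tree $t$ of valence $k$ contributes $O((D_t+1)^2)=O(k+1)$ to $Q$. These terms add up to $O(n)$. ∎

### 6.3. The entropy of the colours

Let $\|c\|$ be the weight of the forest or tree in the colour $c$. Put
$$K=\frac{\log n}{20},\qquad W=\sum_c\mu(c)\min(\|c\|,K).$$
Call a tree *small* if its weight is at most $K$, and *large* otherwise.

**Lemma 11.** *We have $\sum_c\mu(c)\log(M/\mu(c))=O(n+W)$. Moreover, $\mathrm{Sub}(H)$ contains at most $\sqrt n$ small trees.*

*Proof.* Consider the colours whose forest has $m$ nodes. Apart from the labels of the nodes, such a colour is given by:

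- an ordered forest, with at most $4^m$ choices;
- a direction, left or right, for each node, with at most $2^m$ choices;
- the kind or role, and the slot number, with at most $9+12m\le32^m$ choices.

This makes at most $2^{8m}$ choices. For each of them, (1) shows that the sum of $2^{-\|c\|}$ over all labellings is at most $1$. As $\|c\|\ge m$, we get
$$\sum_c2^{-10\|c\|}\le\sum_{m\ge1}2^{8m}2^{-9m}=1.$$
The same count gives $\sum_{t\in\mathrm{Sub}(H)}2^{-10\|t\|}\le1$. So at most $2^{10K}=\sqrt n$ trees are small.

At most $M$ colours are used, so the numbers $q(c)=\frac12\big(2^{-10\|c\|}+1/M\big)$ have sum at most $1$. Gibbs' inequality gives
$$\sum_c\mu(c)\log\frac M{\mu(c)}\le\sum_c\mu(c)\log\frac1{q(c)}\le\sum_c\mu(c)\big(1+\min(10\|c\|,\log M)\big).$$
Since $\log M\le20K+4$, the last sum is $O(n+W)$. ∎

For a tree $t$ with head $a$ and valence $k$, put
$$\ell(t)=\omega(a)+E(k+1)+\sum_{i\ne0,h}\min(\|t_i\|,K).$$

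**Lemma 12.** $\sum_{t\in\mathrm{Sub}(H)}\ell(t)=O(nE)$.

*Proof.* The first two terms of $\ell$ add up to at most $3nE$. For a small tree, the third term is at most $K$. By Lemma 11, small trees contribute at most $K\sqrt n=O(n)$ to it.

For large trees, we sum over all their occurrences in the examples, which can only increase the total. The small dependents of large nodes are pairwise disjoint subtrees. So they contribute at most $nE$.

Each large dependent which is not heavy contributes $K$. Starting from it, descend through heavy dependents as long as they are large. We stop at a large node whose dependents are all small. Different starting points lie on different heavy paths, so they lead to different nodes. The subtrees at these nodes are pairwise disjoint, and each weighs more than $K$. So these contributions also total at most $nE$. ∎

Put $\rho=\lceil(\log n)/E\rceil$ and $L=\log(2+\min(r,\rho))$. Note that $K\le\rho E$.

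**Lemma 13.** *The slots of the records owned by $t$ contribute $O(L\,\ell(t))$ to $W$.*

*Proof.* Let $k$ be the valence of $t$. A light block $J$ accounts for at most nine ordinary slots. Each contributes
$$\min(\|t_J\|,K)\le\sum_{i\in J}\min(\|t_i\|,K).$$
A given place lies in at most $1+\lceil\log\min(\rho,k+1)\rceil=O(L)$ blocks of length at most $\rho$. So those blocks contribute $O(L\,\ell(t))$.

A block at depth $d$ has length at most $\lceil(k+1)/2^d\rceil$. If its length exceeds $\rho$, then $2^d<(k+1)/\rho$. So there are at most $2(k+1)/\rho$ such blocks. They contribute $O(K(k+1)/\rho)=O(E(k+1))=O(\ell(t))$.

There are $O(D_t+1)$ special slots. Each contributes $\min(\|t^\circ\|,K)$, which is at most $\min(\ell(t),\rho E)$. If $k\le\rho$, then $D_t+1=O(L)$ and we are done. If $k>\rho$, then $L=\log(2+\rho)$. Since $\log(2+x)/x$ decreases for $x>0$, the special slots then contribute
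$$O\big(\rho E\log(2+k)\big)=O\big(kE\log(2+\rho)\big)=O(L\,\ell(t)).\qquad∎$$

*Proof of Theorem 5.* Correctness, printing and identification were proved in Section 5. Lemmas 12 and 13 give $W=O(nEL)$. Lemmas 9, 10 and 11 then give $\Delta=O(nEL)$. Finally, $L\le2\log(2+\min(r,\frac{\log n}{E}))$. Outside the dictionary, the names, records and lists occupy $O(n)$ cells. ∎

### 6.4. Typed merges

Fix a ranked alphabet and a complete deterministic bottom-up finite tree automaton. Let $\delta(t)$ be its state on $t$. Let $\approx_H^\delta$ be the least equivalence on $\mathrm{Sub}(H)$ with the following two properties. It joins examples with the same value of $\delta$. It obeys the closure rule of Section 3 for all pairs of rows which have the same values of $\delta$ in every place. This is the kind of merging used to learn function distinguishable tree languages (Fernau, 2007).

**Corollary 14.** *For a fixed ranked alphabet and a fixed $\delta$, the quotient of the sample by $\approx_H^\delta$ can be maintained in total time $O(n)$, on the machine of Theorem 5.*

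*Proof.* Add to the label of each node the values of $\delta$ on its children. Put each example $w$ under a new unary root whose label is a new word coding $\delta(w)$.

Two old nodes now have the same frame exactly when they had the same symbol and their rows have the same values of $\delta$. At the new roots, which are all equivalent, closedness says exactly that examples with the same value of $\delta$ are joined. So the equivalence $\approx$ of the new sample restricts to $\approx_H^\delta$. The new sample has size at most $2n$, bounded lexicon and bounded valence. Theorem 5 applies. ∎

## 7. Large lexicons

At valence two, Theorem 5 gives $O(n\log\sigma)$ for $\sigma\ge2$. We show that this dependence on $\sigma$ is tied to the general congruence closure problem.

In its binary form, an instance of that problem is a list of $m$ triples $(x,y,z)$ of variables numbered below $3m$. Its solution is the least equivalence $\equiv$ on the variables such that, for any two listed triples, $x\equiv x'$ and $y\equiv y'$ imply $z\equiv z'$. The classical bound is $O(m\log m)$ (Downey *et al.*, 1980), and we know of no better one.

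**Theorem 15.** *Let $2\le b\le m$. From an instance with $m$ triples, one can build a sample $H$ of valence two, with at most $b+4$ words and $n=O(m\log m/\log b)$ nodes, such that the solution can be read from $\phi(H)$. Both translations take time $O(n)$.*

*Consequently, let $b=b(m)$ tend to infinity. If $\phi$ can be computed on these samples in time $o(n\log\sigma)$, then congruence closure can be solved in time $o(m\log m)$.*

*Proof.* Use $b$ words as digits. Let $u_x$ be the chain of $\lceil\log_b3m\rceil$ nodes which spells the number $x$. Take four frames $f_1,\dots,f_4$ of valence two, with four new head words. Put $\hat x=f_1(u_x,u_x)$. For each triple $(x,y,z)$, put
$$F=f_2(\hat x,\hat y),\qquad G=f_3(F,\hat z),$$
and take $f_4(F,G)$ as an example. We claim that $\hat x\approx_H\hat x'$ if and only if $x\equiv x'$.

Take two triples with $\hat x\approx_H\hat x'$ and $\hat y\approx_H\hat y'$. Closedness at $f_2$ gives $F\approx_HF'$. The two examples are equivalent, so closedness at $f_4$ gives $G\approx_HG'$. Closedness at $f_3$ then gives $\hat z\approx_H\hat z'$. By the minimality of $\equiv$, it follows that $x\equiv x'$ implies $\hat x\approx_H\hat x'$.

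Conversely, define an equivalence on $\mathrm{Sub}(H)$ as follows. Each subtree of a chain is alone in its class. The trees $\hat x$ are grouped by the $\equiv$-class of $x$. The trees $F$, and separately the trees $G$, are grouped by the pair of $\equiv$-classes of $x$ and $y$. The examples form one class.

We check that it is closed. Take two trees with the same frame whose rows are equivalent outside at most one place.

- For a digit frame or for $f_1$, the two trees are equal.
- For $f_2$, equivalence at place $0$ is by definition the same as equivalence at both other places.
- For $f_3$ and $f_4$, any two places include one that holds $F$ or $G$. So $x\equiv x'$ and $y\equiv y'$, hence $z\equiv z'$, and all places are equivalent.

This equivalence therefore contains $\approx_H$, which proves the claim.

We find the class of each $\hat x$ by parsing it bottom-up with $\phi(H)$, using the dictionary of Section 4. This takes total time $O(n)$. Finally, $n\log\sigma=O(m\log m)$, and $n=o(m\log m)$ when $b$ tends to infinity. ∎

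Theorem 15 is a reduction, not an unconditional lower bound. We also leave open whether the factor $\log\log n$ can be removed for a fixed lexicon and unbounded valence.

## 8. Related works

- The learner $\phi$, its identification property and the bound $O(n^2)$ are due to Besombes and Marion (Besombes and Marion, 2002). Theorem 5 improves the time bound. Since the hypotheses are the same, no additional examples are needed.

- Angluin (Angluin, 1982) learns zero-reversible string languages in almost linear time, and Mäkinen (Mäkinen, 2000) gives a linear time inference method for them. Strings correspond to valence at most one. There, a fixed alphabet bounds the number of transitions at a state of a reversible automaton. Example 2 shows that this fails at valence two.

- Sakakibara (Sakakibara, 1992) learns reversible context free grammars from skeletons in polynomial time. Fernau (Fernau, 2007) extends this to function distinguishable tree languages, with polynomial update time. Corollary 14 performs such merges in linear total time when the ranked alphabet and the distinguishing function are fixed.

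- The reduction to binary records, the dictionary of keys and the renaming of the smaller classes come from congruence closure (Downey *et al.*, 1980). An incremental $O(n\log n)$ algorithm is given in (Nieuwenhuis and Oliveras, 2007), and repairs are batched in (Willsey *et al.*, 2021). The items in and out follow the familiar way of computing all products that omit one factor. Given these items, the last line of the table in Section 4 also follows from the classical algorithms. Our main contribution is the analysis of Section 6, which goes below $n\log n$. We know of no earlier $o(n\log n)$ bound for computing $\phi$, even for a fixed lexicon at valence two.

- Heavy paths are those of (Sleator and Tarjan, 1983). Counting distinct small subtrees and treating large subtrees separately is a standard device in tree compression; see (Flajolet *et al.*, 1990). Here both are used only in the analysis. The algorithm computes no weight and no frequency.
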